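\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\W}[1]{\mathsf{W}_2^{#1}(\Omega)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\pt}{p_{\blacktriangle}}
\newcommand{\ts}{\theta_0^{\ast}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for\\
Simulation-Based Minimum Distance Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gach and P\"otscher (2011) proved that indirect inference with non-parametric
maximum likelihood estimators over a Sobolev ball is asymptotically normal, and
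efficient under correct specification. A short proof of their theorem is given,
with the same assumptions and simulation sizes. It rests on one deterministic
inequality for the likelihood maximizer and one elementary maximal inequality in
Hilbert space. Entropy bounds for function classes, Donsker theorems, and
expansions of the non-parametric score are not needed. For correctly specified
models the proof also shows that more than order $n^{1+1/t}$ simulations
suffice, where $t$ is the Sobolev index.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be an i.i.d.\ sample, and consider fitting a parametric
family of densities $\{p_\theta:\theta\in\Theta\}$ from which one can simulate,
but whose likelihood is not available. \emph{Indirect inference}
(Gouri\'eroux, Monfort and Renault (1993)) computes an auxiliary estimator
$\hat p_n$ from the data and the same estimator $\tilde p_k(\theta)$ from $k$
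draws from $p_\theta$. It then chooses $\theta$ to make the two close, here by
minimizing
\[
\QQ_{n,k}(\theta)=\int(\hat p_n-\tilde p_k(\theta))^2\,\hat p_n^{-1}.
\]
Gach and P\"otscher (2011), henceforth GP, took the auxiliary estimators to be
non-parametric maximum likelihood (NPML) estimators over a Sobolev ball of order
$t>1/2$. Their main result (Theorem~25) says that the minimizer is
asymptotically normal whether or not the model is correct, and that it is
efficient if the model is correct. It requires $k/n^2\to\infty$ if the densities
$p_\theta$ are uniformly interior to the auxiliary model, and
$k/n^{2+1/t}\to\infty$ otherwise. The theorem confirms a suggestion of Gallant
and Long (1997) and is a simulation-based counterpart of Beran (1977).

The proof in GP has several stages. Uniform laws of large numbers give
consistency of $\tilde p_k(\theta)$. The Birman--Solomyak entropy bound, a
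bracketing maximal inequality, and a peeling argument give rates. An expansion
of the score and Ossiander's central limit theorem give a Donsker-type theorem
that is uniform in $\theta$. The corresponding theorem for $\hat p_n$ is
imported from Nickl (2007). At most stages a separate reduction is needed if the
auxiliary densities may vanish.

The present paper replaces these stages by two inequalities, both proved in
full.
\begin{enumerate}
\item Let $\hat p$ be the NPML-estimator for an empirical measure $\nu$, let $p$
be the true density with law $P$, and put $g=(\hat p-p)/(\hat p+p)$. The
first-order condition implies that, for every $q$ in the auxiliary model,
\begin{equation}\label{basic}
\int\frac{q-p}{\hat p}\,d\nu+\int\frac{(\hat p-p)^2}{\hat p+p}
\le 2\int g\,d(\nu-P).
\end{equation}
The choice $q=p$ yields the rate of convergence. The choice
$q=p\pm c\,\hat p\,(f-\int f\hat p)$ turns the first term \emph{exactly} into
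$\pm c(\int f\,d\nu-\int f\hat p)$, which is the error to be bounded in a
Donsker-type theorem. There is no remainder, and neither consistency of $\hat p$
nor a lower bound for it is used.

\item The right-hand side of (\ref{basic}) is controlled by a Hilbert norm of
$\nu-P$, that is, by the length of an average of independent random vectors. We
bound this length uniformly in $\theta$. Only the finite-dimensional set
$\Theta$ has to be discretized.
\end{enumerate}
Apart from elementary analysis and probability, the proof then needs only
textbook properties of Sobolev spaces and the central limit theorem in
$\mathbb R^m$.

Several ingredients come from earlier work. The closest is Nickl (2007); see
also Gin\'e and Nickl (2016, Section~7.2) and S\"ohl (2015, Section~4). From it
we take the idea of testing the first-order condition against perturbations of
the \emph{true} density, and the smoothing of rough test functions. These
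authors, like GP, perturb in the direction $p(f-Pf)$ and must therefore expand
the score. The direction $\hat p(f-\int f\hat p)$ is familiar from the score
equations of unconstrained non-parametric likelihood, cf.\ Gill (1989). There it
is attached to $\hat p$, which is not possible here because $\hat p$ lies on the
boundary of the ball. Attaching it to $p$ is the main simplification, and
appears to be new. The use of the ratio $g$ in convex models goes back to
Pfanzagl (1988) and van de Geer (1993); see also Patilea (2001). Sobolev norms
with a bandwidth are standard in spline smoothing (Eggermont and LaRiccia
(2009)). Bounding a Hilbert norm pathwise by a real martingale is a device found
in Rakhlin and Sridharan (2015), and chaining under a random H\"older condition
is classical (Jain and Marcus (1975)). Finally, the comparison of $\QQ_{n,k}$
with its unsimulated version follows GP and Nickl and P\"otscher (2010), the
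latter of whom study spline projection estimators.

Sections~\ref{prelim} and~\ref{frame} fix notation and assumptions.
Section~\ref{npml} treats the NPML-estimators, and Section~\ref{smd} states and
proves the main result, Theorem~\ref{main}. The facts on Sobolev spaces and the
maximal inequality are proved in the two appendices.

\section{Preliminaries and Notation}\label{prelim}

Throughout, $\Omega\subseteq\mathbb R$ is a non-empty bounded open interval and
$\lambda$ is Lebesgue measure. Integrals without an indicated measure are
Lebesgue integrals over $\Omega$, and $\nu f$ means $\int f\,d\nu$. The
Euclidean norm, the $L^2$-norm, and the sup-norm are written $\|\cdot\|$,
$\|\cdot\|_2$, and $\|\cdot\|_\Omega$. A prime denotes transposition. The
symbols $O_P$, $o_P$, and $\rightsquigarrow$ are understood in terms of outer
probability, so estimators of $\theta$ need not be measurable. The letter $C$
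denotes finite constants that may change from line to line. They never depend on
the samples, their sizes, $\theta$, or the bandwidth $h$ introduced next.

For $s>1/2$ let $\W{s}$ be the Sobolev space of order $s$, with functions taken
in their continuous versions. It is a separable Hilbert space under the norm
\[
\|f\|_{s,2}^2=\sum_{j\le\lfloor s\rfloor}\|f^{(j)}\|_2^2+
\int_\Omega\int_\Omega
\frac{|f^{(\lfloor s\rfloor)}(x)-f^{(\lfloor s\rfloor)}(y)|^2}
{|x-y|^{1+2(s-\lfloor s\rfloor)}}\,dx\,dy,
\]
where the derivatives are weak ones and the last term is omitted for integer
$s$. For $0<h\le1$ we also use an equivalent Hilbert norm and, for signed
measures $\nu$, its dual:
\[
|f|_{s,h}^2=\|f\|_2^2+h^{2s}\|f\|_{s,2}^2,\qquad
|\nu|_{s,h}^\ast=\sup\{|\nu f|:|f|_{s,h}\le1\}.
\]
The following facts are standard; see Appendix~\ref{appA}.

\begin{prop}\label{sob}
Let $1/2<s\le t$, $0<h\le1$, $0<\alpha<\min(1,s-1/2)$, and $f,g\in\W{s}$.

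(a) $\|f\|_\Omega\le Ch^{-1/2}|f|_{s,h}$ and
$|f(x)-f(y)|\le C\|f\|_{s,2}|x-y|^\alpha$ for $x,y\in\Omega$.

(b) There is a $u\in\W{t}\subseteq\W{s}$ with
$\|u\|_{t,2}\le Ch^{s-t}\|f\|_{s,2}$ and $|f-u|_{s,h}\le Ch^s\|f\|_{s,2}$.

(c) $\|fg\|_{s,2}\le C\|f\|_{s,2}\|g\|_{s,2}$. If $g\ge\chi>0$ and
$\|g\|_{s,2}\le B$, then $\|1/g\|_{s,2}$ is bounded by a constant depending only
on $\chi$, $B$, $s$, and $\Omega$.
\end{prop}

\section{The Framework and Assumptions}\label{frame}

The data $X_1,X_2,\ldots$ are i.i.d.\ with law $\PP$ on $\Omega$, and $\PP_n$ is
the empirical measure of the first $n$ of them. The parameter set
$\Theta\subseteq\mathbb R^m$ is compact. For $\theta\in\Theta$, $p_\theta$ is a
density on $\Omega$ with law $\PP_\theta$. The simulations are driven by i.i.d.\
variables $V_1,V_2,\ldots$ with law $\mu$ on a measurable space $V$, independent
of the data. They use a map $\rho:V\times\Theta\to\Omega$ such that
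$\rho(\cdot,\theta)$ is measurable and has law $\PP_\theta$ under $\mu$. We
write $\mu_k$ for the empirical measure of $V_1,\ldots,V_k$, and
$\PP_{\theta,k}$ for that of $\rho(V_1,\theta),\ldots,\rho(V_k,\theta)$.

Fix $t>1/2$, $\zeta\ge0$, and $D>0$ with $\zeta<\lambda(\Omega)^{-1}<D^2$. The
auxiliary model is
\[
\cP=\Big\{p\in\W{t}:\int p=1,\ \inf_\Omega p\ge\zeta,\ \|p\|_{t,2}\le D\Big\}.
\]
It is convex and contains the constant density. It is also compact in the
sup-norm. Indeed, every sequence in $\cP$ has a subsequence that converges
weakly in $\W{t}$. By Proposition~\ref{sob}(a) this subsequence converges
pointwise and then uniformly, and its limit lies in $\cP$.

The assumptions are those of GP, whose labels we keep.

\begin{description}
\item[Assumption D.3] $\PP$ has a density $\pt\in\cP$ with
$\inf_\Omega\pt>\zeta$ and $\|\pt\|_{t,2}<D$.

\item[Assumption P.1] $p_\theta\in\cP$ for all $\theta\in\Theta$.

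\item[Assumption P.2] $\inf_\theta\inf_\Omega p_\theta>0$.

\item[Assumption P.3] In addition to P.1,
$\inf_\theta\inf_\Omega p_\theta>\zeta$ and $\sup_\theta\|p_\theta\|_{t,2}<D$.

\item[Assumption P.5] $\Theta$ has non-empty interior $\Theta^\circ$, on which
$\theta\mapsto p_\theta(x)$ is of class $C^2$ for each $x$. Its gradient
$\dot p_\theta$ and Hessian $\ddot p_\theta$ satisfy
$\int\sup_{\Theta^\circ}\|\dot p_\theta\|^2<\infty$ and
$\int\sup_{\Theta^\circ}\|\ddot p_\theta\|<\infty$.

\item[Assumption R.2] There are $\gamma\in(0,1]$, $a>0$, and a measurable
$R:V\to(0,\infty)$ with $\mu R^a<\infty$ such that
$|\rho(v,\theta)-\rho(v,\tau)|\le R(v)\|\theta-\tau\|^\gamma$ for all $v\in V$
and $\theta,\tau\in\Theta$.
\end{description}
Note that P.3 implies P.2.

\begin{remark}\label{data}
The data are a special case of simulated data: let $\Theta$ be a single point,
$V=\Omega$, $\mu=\PP$, and $\rho(v,\theta)=v$. Then R.2 is trivial and P.3
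becomes D.3. Under D.3, Theorems~\ref{rate} and~\ref{lin} below therefore also
hold with $(n,\hat p_n,\pt,\PP_n)$ in place of
$(k,\tilde p_k(\theta),p_\theta,\PP_{\theta,k})$.
\end{remark}

\section{Non-Parametric Maximum Likelihood Estimators}\label{npml}

If $\nu$ is the empirical measure of $x_1,\ldots,x_n\in\Omega$, an
NPML-estimator for $\nu$ is a maximizer of $p\mapsto\nu\log p$ over $\cP$, where
$\log0=-\infty$. The estimators for $\PP_n$ and $\PP_{\theta,k}$ are denoted by
$\hat p_n$ and $\tilde p_k(\theta)$.

\subsection{Existence, Uniqueness, and Continuity}

The next result serves only to make the estimators well defined and to ensure
that $\QQ_{n,k}$ attains its minimum. As in Theorem~5 of GP, uniqueness holds
because a maximizer cannot lie in the open ball.

\begin{prop}\label{exist}
The NPML-estimator exists, is unique, and is a continuous function of
$(x_1,\ldots,x_n)$ with values in $(\cP,\|\cdot\|_\Omega)$.
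\end{prop}

\begin{proof}
The likelihood $\prod_ip(x_i)$ is continuous on $\cP\times\Omega^n$ and $\cP$ is
compact. Hence the maximum is attained, and it is positive. If there were two
maximizers, their midpoint $p$ would be a maximizer by concavity of the
logarithm, and $\|p\|_{t,2}<D$ by the parallelogram law. Add to the constant
$\zeta$ narrow smooth bumps at the $x_i$, of total mass
$1-\zeta\lambda(\Omega)>0$. This gives a density $q\in\W{t}$ with $q\ge\zeta$
and $q(x_i)>p(x_i)$ for all $i$. For small $\eta>0$ the density $p+\eta(q-p)$
lies in $\cP$ and has a larger likelihood, a contradiction. Along a convergent
sequence of samples, every cluster point of the maximizers is a maximizer for
the limiting sample. Continuity thus follows from compactness and uniqueness.
\end{proof}

\subsection{Rates of Convergence}

We begin with the deterministic inequality.

\begin{lem}\label{det}
Let $\hat p$ be the NPML-estimator for $\nu$. Let $P$ have a density $p\in\cP$
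with $p\ge\chi>0$. For $0<h\le1$ put $\varepsilon=h^t+|\nu-P|^\ast_{t,h}$. Then
\[
\|\hat p-p\|_2\le C\varepsilon\qquad\text{and}\qquad
\nu\Big(\frac{q-p}{\hat p}\Big)\le C\varepsilon^2\quad\text{for all }q\in\cP,
\]
where $C$ depends only on $t$, $D$, $\chi$, and $\Omega$.
\end{lem}

\begin{proof}
The estimator $\hat p$ is positive at the sample points. For $q\in\cP$ the
function $\eta\mapsto\nu\log(\hat p+\eta(q-\hat p))$ on $[0,1]$ is maximal at
$0$, so $\nu(q/\hat p)\le1$. Put $g=(\hat p-p)/(\hat p+p)$. At the sample
points,
\[
2g-\Big(1-\frac p{\hat p}\Big)=\frac{(\hat p-p)^2}{\hat p(\hat p+p)}\ge0 .
\]
Hence $\nu((q-p)/\hat p)\le\nu(1-p/\hat p)\le2\nu g$. Moreover,
$\int g(\hat p+p)=0$ gives $\int g(\hat p-p)=-2Pg$. Adding these two relations
proves (\ref{basic}).

Let $\delta=\|\hat p-p\|_2$. Since $\hat p+p\ge\chi$, we have
$\|g\|_2\le\delta/\chi$, and $\|g\|_{t,2}\le C$ by Proposition~\ref{sob}(c).
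Thus $|g|_{t,h}\le C(\delta+h^t)$. As $\hat p+p\le C$, inequality (\ref{basic})
yields
\[
\nu\Big(\frac{q-p}{\hat p}\Big)+C^{-1}\delta^2\le
C\varepsilon(\delta+\varepsilon).
\]
Taking $q=p$ gives $\delta\le C\varepsilon$. Substituting this on the right
gives the second claim.
\end{proof}

All the probability needed in this section is contained in the following maximal
inequality, which is proved in Appendix~\ref{appB}. For a single $\theta$ it is
a variance calculation. The point is that the supremum costs only a constant
factor.

\begin{prop}\label{max}
Let Assumptions P.1 and R.2 hold and let $s>1/2$. Then
\[
\E\sup_{\theta\in\Theta}|\PP_{\theta,k}-\PP_\theta|^\ast_{s,h}\le C(kh)^{-1/2}
\qquad\text{for }1/k\le h\le1 .
\]
\end{prop}

\begin{thm}\label{rate}
Under Assumptions P.1, P.2, and R.2,
\[
\sup_{\theta\in\Theta}\|\tilde p_k(\theta)-p_\theta\|_2=O_P(k^{-t/(2t+1)}),
\qquad
\sup_{\theta\in\Theta}\|\tilde p_k(\theta)-p_\theta\|_\Omega=o_P(1).
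\]
\end{thm}

\begin{proof}
Take $h=k^{-1/(2t+1)}$, so that $(kh)^{-1/2}=h^t$. By Proposition~\ref{max},
\begin{equation}\label{eps}
\varepsilon_k:=h^t+\sup_\theta|\PP_{\theta,k}-\PP_\theta|^\ast_{t,h}=O_P(h^t).
\end{equation}
Lemma~\ref{det} now gives the first claim. By Proposition~\ref{sob}(a), the
second supremum is at most $Ch^{-1/2}(\varepsilon_k+h^t)=O_P(h^{t-1/2})$.
\end{proof}

\subsection{Linear Functionals of NPML-Estimators}

\begin{thm}\label{lin}
Let Assumptions P.3 and R.2 hold, and let $\cF$ be a non-empty bounded subset of
$\W{s}$ with $1/2<s\le t$. Then
\begin{align}
\sup_{\theta\in\Theta}\sup_{f\in\cF}
\Big|\int\tilde p_k(\theta)f-\PP_{\theta,k}f\Big|
&=O_P(k^{-(t+s)/(2t+1)})=o_P(k^{-1/2}),\label{lin1}\\
\sup_{\theta\in\Theta}\sup_{f\in\cF}
\Big|\int(\tilde p_k(\theta)-p_\theta)f\Big|&=O_P(k^{-1/2}).\label{lin2}
\end{align}
\end{thm}

\begin{proof}
Let $h$ and $\varepsilon_k$ be as in (\ref{eps}), and abbreviate
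$\hat p=\tilde p_k(\theta)$ and $\nu=\PP_{\theta,k}$. For $\|u\|_{t,2}\le1$ the
function
\[
w=\hat p\,\Big(u-\int\hat pu\Big)
\]
integrates to zero, and $\|w\|_{t,2}+\|w\|_\Omega\le C$ by
Proposition~\ref{sob}. By P.3 there is thus a $c>0$, independent of $\theta$,
$u$, and the sample, such that $q=p_\theta\pm cw$ belongs to $\cP$. For these
$q$ we have $\nu((q-p_\theta)/\hat p)=\pm c(\nu u-\int\hat pu)$. Lemma~\ref{det}
and homogeneity give
\[
\Big|\int\hat pu-\nu u\Big|\le C\varepsilon_k^2\|u\|_{t,2}
\qquad\text{for all }u\in\W{t}.
\]
For $f\in\cF$ choose $u$ as in Proposition~\ref{sob}(b). Then
\begin{align*}
\Big|\int\hat pf-\nu f\Big|
&\le\Big|\int\hat pu-\nu u\Big|+\|\hat p-p_\theta\|_2\|f-u\|_2
+|(\nu-\PP_\theta)(f-u)|\\
&\le Ch^s\Big(h^{-t}\varepsilon_k^2+\varepsilon_k
+\sup_{\tau\in\Theta}|\PP_{\tau,k}-\PP_\tau|^\ast_{s,h}\Big).
\end{align*}
This bound does not depend on $\theta$ or $f$. It is $O_P(h^{t+s})$ by
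(\ref{eps}) and Proposition~\ref{max}, which proves (\ref{lin1}). Combining
(\ref{lin1}) with Proposition~\ref{max} for $h=1$ gives (\ref{lin2}).
\end{proof}

Although we shall not use it, the uniform Donsker-type theorem of GP (Theorem~15)
follows as well. Its remainder bound is implied by (\ref{lin1}), and its weak
convergence statement is derived at the end of Appendix~\ref{appB}.

\begin{cor}\label{donsker}
Under the assumptions of Theorem~\ref{lin}, the process
$(\theta,f)\mapsto\sqrt k\int(\tilde p_k(\theta)-p_\theta)f$ converges weakly in
$\ell^\infty(\Theta\times\cF)$ to a tight centered Gaussian process with the
covariance function of $(\theta,f)\mapsto f(\rho(V_1,\theta))$.
\end{cor}

\section{Simulation-Based Minimum Distance Estimators}\label{smd}

Define
\[
\QQ_{n,k}(\theta)=\int\frac{(\hat p_n-\tilde p_k(\theta))^2}{\hat p_n},\qquad
\QQ_n(\theta)=\int\frac{(\hat p_n-p_\theta)^2}{\hat p_n},\qquad
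Q(\theta)=\int\frac{(\pt-p_\theta)^2}{\pt},
\]
where the first two are set to zero if $\hat p_n$ has a zero in $\Omega$. A
simulation-based minimum distance (SMD) estimator $\hat\theta_{n,k}$ is any
$\Theta$-valued function of the two samples that minimizes $\QQ_{n,k}$ whenever
a minimizer exists.

For a density $r$ bounded away from zero,
$\int(r-p_\theta)^2/r=\int p_\theta^2/r-1$. Under P.1 and P.5, dominated
convergence shows that this function of $\theta$ is of class $C^2$ on
$\Theta^\circ$, with gradient and Hessian
\begin{equation}\label{der}
2\int\frac{p_\theta\dot p_\theta}{r}\qquad\text{and}\qquad
2\int\frac{\dot p_\theta\dot p_\theta'+p_\theta\ddot p_\theta}{r}.
\end{equation}
Let $J(\theta)$ be one half of the Hessian of $Q$. Cases (i) and (ii) of the
next theorem make up Theorem~25 of GP; case (iii) is an addition.

\begin{thm}\label{main}
Let Assumptions D.3, P.1, P.5, and R.2 hold. Assume that $Q$ has a unique
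minimizer $\ts$ over $\Theta$, that $\ts\in\Theta^\circ$, that $J=J(\ts)$ is
positive definite, and that the components of $\dot p_{\ts}$ lie in $\W{s}$ for
some $s>1/2$. Let $k=k(n)$, and assume one of the following:
\begin{itemize}
\item[(i)] P.2 holds and $k/n^{2+1/t}\to\infty$;
\item[(ii)] P.3 holds and $k/n^2\to\infty$;
\item[(iii)] P.2 holds, $\pt=p_{\theta_0}$ a.e.\ for some $\theta_0\in\Theta$,
and $k/n^{1+1/t}\to\infty$.
\end{itemize}
Put $\psi=\dot p_{\ts}\,p_{\ts}\,\pt^{-2}$ and
$I=\PP(\psi\psi')-(\PP\psi)(\PP\psi)'$. Then $I$ is well defined and nonnegative
definite, and every SMD-estimator satisfies
\[
\sqrt n(\hat\theta_{n,k}-\ts)=J^{-1}\sqrt n\,\PP_n\psi+o_P(1)
\rightsquigarrow N(0,J^{-1}IJ^{-1}).
\]
If $\pt=p_{\theta_0}$ a.e.\ for some $\theta_0\in\Theta$, then $\ts=\theta_0$,
and both $I$ and $J$ equal the Fisher-information matrix
$\int\dot p_{\theta_0}\dot p_{\theta_0}'/p_{\theta_0}$.
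\end{thm}

\begin{proof}
We may assume $s\le t$. Write $\hat\theta=\hat\theta_{n,k}$ and
$\chi=\frac12\inf_\Omega\pt>0$. By Theorem~\ref{rate} and Remark~\ref{data},
\begin{equation}\label{pn}
\|\hat p_n-\pt\|_2=O_P(n^{-t/(2t+1)})=o_P(n^{-1/4}),\qquad
\|\hat p_n-\pt\|_\Omega=o_P(1).
\end{equation}
We may therefore work on the event $\{\inf_\Omega\hat p_n\ge\chi\}$, whose
probability tends to one. On it, $\QQ_{n,k}$ is continuous by
Proposition~\ref{exist} and R.2, so $\hat\theta$ minimizes $\QQ_{n,k}$. Also
$\|1/\hat p_n-1/\pt\|_\Omega=o_P(1)$. Hence P.1, P.5, and (\ref{der}) give
\begin{equation}\label{unif}
\sup_\Theta|\QQ_n-Q|=o_P(1),\qquad
\sup_{\Theta^\circ}\|\nabla^2\QQ_n-\nabla^2Q\|=o_P(1).
\end{equation}

\textbf{Step 1:} We show that
\begin{equation}\label{near}
\QQ_n(\hat\theta)\le\inf_\Theta\QQ_n+o_P(n^{-1}).
\end{equation}
In case (ii), write
\[
\QQ_{n,k}(\theta)-\QQ_n(\theta)
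=\int(\tilde p_k(\theta)-p_\theta)\,\frac{\tilde p_k(\theta)+p_\theta}{\hat p_n}.
\]
By Proposition~\ref{sob}(c), the fraction lies in a fixed ball of $\W{t}$. By
(\ref{lin2}), the difference is thus $O_P(k^{-1/2})=o_P(n^{-1})$ uniformly in
$\theta$, and (\ref{near}) follows.

For cases (i) and (iii), put
$e_k=\chi^{-1/2}\sup_\theta\|\tilde p_k(\theta)-p_\theta\|_2$ and
$d_n=\inf_\Theta\QQ_n^{1/2}$. The triangle inequality in $L^2$ with weight
$1/\hat p_n$ gives $|\QQ_{n,k}^{1/2}-\QQ_n^{1/2}|\le e_k$ on $\Theta$. Hence
\[
\QQ_n(\hat\theta)\le(d_n+2e_k)^2=\inf_\Theta\QQ_n+4e_k(d_n+e_k).
\]
In case (i), $d_n\le C$, and $e_k=o_P(n^{-1})$ by Theorem~\ref{rate}. In case
(iii), $d_n\le\QQ_n(\theta_0)^{1/2}=O_P(n^{-t/(2t+1)})$ by (\ref{pn}), and
$e_k=o_P(n^{-(t+1)/(2t+1)})$ by Theorem~\ref{rate}. Either way (\ref{near})
holds.

\textbf{Step 2:} We show that $\hat\theta$ is consistent. For
$f=p_\theta-p_\tau$ and small $\alpha>0$, Proposition~\ref{sob}(a) and R.2 give
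\[
\|f\|_2^2=\PP_\theta f-\PP_\tau f
=\mu\big[f(\rho(\cdot,\theta))-f(\rho(\cdot,\tau))\big]
\le C\|\theta-\tau\|^{\alpha\gamma}.
\]
Thus $Q$ is continuous on the compact set $\Theta$. By (\ref{unif}) and
(\ref{near}), $Q(\hat\theta)\le Q(\ts)+o_P(1)$. Since the minimizer is unique,
$\hat\theta-\ts=o_P(1)$.

\textbf{Step 3:} We evaluate $Z_n=-\frac12\nabla\QQ_n(\ts)$. The components of
$\psi$ lie in $\W{s}$ by Proposition~\ref{sob}(c). In particular, $\psi$ is
bounded and $I$ is the covariance matrix of $\psi(X_1)$. By (\ref{der}),
$\PP\psi=\frac12\nabla Q(\ts)=0$. Therefore
\[
Z_n=-\int\psi\,\frac{\pt^2}{\hat p_n}
=\int\psi\,\hat p_n-\int\psi\,\frac{(\hat p_n-\pt)^2}{\hat p_n}
=\PP_n\psi+o_P(n^{-1/2}),
\]
where the last equality uses (\ref{lin1}), Remark~\ref{data}, and (\ref{pn}). By
the central limit theorem, $\sqrt nZ_n\rightsquigarrow N(0,I)$.

\textbf{Step 4:} We finish by completing the square, as is usual for approximate
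M-estimators (cf.\ the proof of Theorem~5.23 in van der Vaart (1998)). Put
$u_n=\hat\theta-\ts=o_P(1)$ and $w_n=J^{-1}Z_n=O_P(n^{-1/2})$. Taylor's formula,
(\ref{unif}), and continuity of $J(\cdot)$ show that, for $z=u_n$ and for
$z=w_n$,
\[
\QQ_n(\ts+z)-\QQ_n(\ts)=-2z'Z_n+z'Jz+o_P(1)\|z\|^2 .
\]
Subtracting the two expansions and using (\ref{near}) gives
\[
(u_n-w_n)'J(u_n-w_n)\le o_P(1)\big(\|u_n\|^2+\|w_n\|^2\big)+o_P(n^{-1})
\le o_P(1)\|u_n-w_n\|^2+o_P(n^{-1}).
\]
As $J$ is positive definite, $u_n-w_n=o_P(n^{-1/2})$. Together with Step~3 this
proves the limit theorem.

Finally, suppose $\pt=p_{\theta_0}$ a.e. Then $Q(\theta_0)=0$, so
$\ts=\theta_0$, $\psi=\dot p_{\theta_0}/p_{\theta_0}$, and $I$ is the
Fisher-information matrix. By (\ref{der}), $J=I+\int\ddot p_{\theta_0}$. The
last integral vanishes, because P.5 allows us to differentiate
$\int p_\theta=1$ twice under the integral sign.
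\end{proof}

\begin{remark}
(i) No step distinguishes between $\zeta=0$ and $\zeta>0$. Independence of the
data and the simulations is not used.

(ii) GP (Remark~26) expect that fewer simulations would suffice if
$\tilde p_k(\theta)$ could be differentiated in $\theta$. For correctly
specified models with $t>1$, case (iii) goes below order $n^2$ without such
differentiability. We do not know whether $k/n\to\infty$ is enough. Nickl and
P\"otscher (2010) prove this for spline projection estimators under stronger
smoothness conditions.
\end{remark}

\appendix

\section{Appendix: Sobolev Spaces}\label{appA}

Let $H^s(\mathbb R)$ be the space of functions whose Fourier transform $\varphi$
satisfies $\int_{\mathbb R}(1+\xi^2)^s|\varphi(\xi)|^2d\xi<\infty$. For $s>1/2$
we use two textbook results.
\begin{itemize}
\item[(E)] Restriction is a bounded map from $H^s(\mathbb R)$ to $\W{s}$. There
is a linear extension operator from $\W{s}$ to $H^s(\mathbb R)$ that is bounded
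for these norms and also for the $L^2$-norms (Triebel (1983), Sections~3.3.4
and~3.4.2).
\item[(M)] Multiplication is a bounded bilinear operation on $H^s(\mathbb R)$.
If $\Phi$ is smooth and $\Phi(0)=0$, then $f\mapsto\Phi\circ f$ maps bounded
subsets of $H^s(\mathbb R)$ to bounded subsets (Bahouri, Chemin and Danchin
(2011), Corollary~2.86 and Theorem~2.87).
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{sob}]
Let $\varphi$ be the Fourier transform of the extension of $f$.

(a) By (E), $\int_{\mathbb R}(1+|h\xi|^{2s})|\varphi|^2d\xi\le C|f|_{s,h}^2$,
while $\int_{\mathbb R}(1+|h\xi|^{2s})^{-1}d\xi=C/h$. Fourier inversion and the
Cauchy--Schwarz inequality give the first bound. The second follows in the same
way from $|e^{ix\xi}-e^{iy\xi}|\le2|x-y|^\alpha|\xi|^\alpha$ and
$\int_{\mathbb R}|\xi|^{2\alpha}(1+\xi^2)^{-s}d\xi<\infty$.

(b) Let $u$ be the restriction to $\Omega$ of the function with Fourier
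transform $\varphi1\{|\xi|\le1/h\}$. Use that
$(1+\xi^2)^t\le Ch^{2(s-t)}(1+\xi^2)^s$ for $|\xi|\le1/h$, and that
$1\le h^{2s}(1+\xi^2)^s$ for $|\xi|>1/h$.

(c) Apply (E) and (M), with $\Phi(y)=1/y$ for $y\ge\chi$.
\end{proof}

\section{Appendix: The Maximal Inequality}\label{appB}

Let $H$ be a separable Hilbert space with norm $|\cdot|$ and inner product
$\langle\cdot,\cdot\rangle$. For a bounded measurable $Y:V\to H$ write
$\GG_kY=\sqrt k(\mu_k-\mu)Y$. The following bound is of the familiar Bernstein
type.

\begin{lem}\label{finite}
Let $\mathcal Y$ be a set of at most $N$ measurable maps $V\to H$. Let
$b,\sigma>0$, and let $G$ be a measurable function with $\mu G^2\le b^2$.
Suppose that every $Y\in\mathcal Y$ satisfies
\[
|Y|\le G\le\sigma\sqrt k\qquad\text{and}\qquad
\mu\big(\langle u,Y\rangle^2\big)\le\sigma^2\quad\text{for all }|u|\le1 .
\]
Then $\E\max_{Y\in\mathcal Y}|\GG_kY|\le3b+2\sigma(1+\log N)$.
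\end{lem}

\begin{proof}
Fix $Y$. Put $U_i=k^{-1/2}(Y(V_i)-\mu Y)$, $S_i=U_1+\cdots+U_i$ with $S_0=0$,
and $\phi_i=(b^2+|S_i|^2)^{1/2}$. Then
\[
\phi_i-\phi_{i-1}\le\frac{\phi_i^2-\phi_{i-1}^2}{2\phi_{i-1}}
\le\xi_i+\frac{|U_i|^2}{2b},\qquad\text{where }
\xi_i=\langle S_{i-1}/\phi_{i-1},U_i\rangle .
\]
Summing over $i$ and writing $M_Y=\sum_{i\le k}\xi_i$, we obtain
\[
|\GG_kY|\le\phi_k\le b+\frac1{2bk}\sum_{i=1}^k(G(V_i)+\mu G)^2+M_Y .
\]
The middle term does not depend on $Y$ and has mean at most $2b$.

The vector $S_{i-1}/\phi_{i-1}$ lies in the unit ball and depends only on
$V_1,\ldots,V_{i-1}$. Given these variables, $\xi_i$ therefore has mean zero and
variance at most $\sigma^2/k$, and $|\xi_i|\le2\sigma$. Since $e^y\le1+y+y^2$
for $|y|\le1$, it follows that $\E\exp(M_Y/(2\sigma))\le(1+1/(4k))^k\le e$. By
Jensen's inequality,
\[
\E\max_YM_Y\le2\sigma\log\sum_Y\E\exp(M_Y/(2\sigma))\le2\sigma(1+\log N).
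\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{max}]
Let $H$ be $\W{s}$ with the norm $|\cdot|_{s,h}$, and let $K_x\in H$ represent
evaluation at $x$. Then
\[
\sqrt k\,|\PP_{\theta,k}-\PP_\theta|^\ast_{s,h}=|\GG_kK_{\rho(\cdot,\theta)}|,
\]
so we must bound the expected supremum of the right-hand side by $Ch^{-1/2}$.
Fix $0<\alpha<\min(1,s-1/2,a/2)$ and put $F=R^\alpha$, so that
$\mu F^2<\infty$. By Proposition~\ref{sob}(a),
\[
|K_x|\le Ch^{-1/2},\qquad|K_x-K_y|\le Ch^{-s}|x-y|^\alpha .
\]
In particular, $\GG_kK_{\rho(\cdot,\theta)}$ is measurable and is continuous in
$\theta$, so the supremum is a random variable.

Put $Y_\theta=K_{\rho(\cdot,\theta)}1\{F\le\sqrt k\}$. By Chebyshev's
inequality, this truncation is harmless:
\begin{equation}\label{trunc}
\E\sup_\theta|\GG_k(K_{\rho(\cdot,\theta)}-Y_\theta)|
\le Ch^{-1/2}\sqrt k\,\mu(F>\sqrt k)\le C(kh)^{-1/2}.
\end{equation}
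Since $\Theta$ is a bounded subset of $\mathbb R^m$, there are maps
$\pi_l:\Theta\to\Theta$, $l\ge0$, taking $N_l$ values, with
\[
\|\theta-\pi_l\theta\|^{\alpha\gamma}\le2^{-l}h^s,\qquad
\log N_l\le C(1+l+\log(1/h)).
\]
By R.2, $|Y_\theta-Y_{\pi_l\theta}|\le C2^{-l}\min(F,\sqrt k)$. Consequently,
\[
\GG_kY_\theta=\GG_kY_{\pi_0\theta}
+\sum_{l\ge1}\GG_k(Y_{\pi_l\theta}-Y_{\pi_{l-1}\theta}).
\]
We apply Lemma~\ref{finite} to each term. For the first, take $G=b=Ch^{-1/2}$
and let $\sigma$ be a large constant. This is allowed because $kh\ge1$ and, by
P.1, $\mu(\langle u,Y_\theta\rangle^2)\le\int u^2p_\theta\le C$ for $|u|\le1$.
We obtain
\begin{equation}\label{base}
\E\sup_\theta|\GG_kY_{\pi_0\theta}|\le C(h^{-1/2}+\log(1/h)).
\end{equation}
The $l$-th term involves at most $N_lN_{l-1}$ maps. For it we may take
$G=C2^{-l}\min(F,\sqrt k)$, with $b=\sigma$ a constant multiple of $2^{-l}$.
Hence
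\begin{equation}\label{links}
\E\sup_\theta|\GG_k(Y_{\pi_l\theta}-Y_{\pi_{l-1}\theta})|
\le C2^{-l}(l+\log(1/h)).
\end{equation}
Adding (\ref{trunc}), (\ref{base}), and the bounds (\ref{links}) for $l\ge1$
gives $C(h^{-1/2}+\log(1/h))\le Ch^{-1/2}$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{donsker}]
Take $h=1$ in the preceding proof. By (\ref{lin1}) it suffices to consider
$T_k(\theta,f)=\langle f,\GG_kK_{\rho(\cdot,\theta)}\rangle$, whose
finite-dimensional distributions have the stated Gaussian limits. Given this,
weak convergence to a tight limit is equivalent to the following condition (van
der Vaart and Wellner (1996), Theorems~1.5.4 and~1.5.6): for every $\eta>0$ the
index set has a finite partition such that, for large $k$, the largest
oscillation over a cell exceeds $\eta$ with outer probability less than $\eta$.

For fixed $L$, the process $T_k(\pi_L\theta,f)$ is a continuous linear image of
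$N_L$ of the vectors $\GG_kK_{\rho(\cdot,\tau)}$. It has a tight weak limit by
the central limit theorem for square-integrable i.i.d.\ vectors in the Hilbert
space $H^{N_L}$, and so it satisfies the condition. By (\ref{trunc}) and
(\ref{links}),
\[
\E\sup_{\theta,f}|T_k(\theta,f)-T_k(\pi_L\theta,f)|
\le Ck^{-1/2}+C\sum_{l>L}l2^{-l}.
\]
Taking $L$ large shows that $T_k$ satisfies the condition too.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011): \emph{Fourier Analysis
and Nonlinear Partial Differential Equations}. Springer.
\item Beran, R. (1977): Minimum Hellinger distance estimates for parametric
models. \emph{Ann. Statist.} 5, 445--463.
\item Eggermont, P.~P.~B. and LaRiccia, V.~N. (2009): \emph{Maximum Penalized
Likelihood Estimation, Vol.~II: Regression}. Springer.
\item Gach, F. and P\"otscher, B.~M. (2011): Non-parametric maximum likelihood
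density estimation and simulation-based minimum distance estimators.
\emph{Math. Methods Statist.} 20, 288--326. Numbering follows arXiv:1012.3851,
revision of September 2011.
\item Gallant, A.~R. and Long, J.~R. (1997): Estimating stochastic differential
equations efficiently by minimum chi-squared. \emph{Biometrika} 84, 125--141.
\item Gill, R.~D. (1989): Non- and semi-parametric maximum likelihood estimators
and the von Mises method (Part~I). \emph{Scand. J. Statist.} 16, 97--128.
\item Gin\'e, E. and Nickl, R. (2016): \emph{Mathematical Foundations of
Infinite-Dimensional Statistical Models}. Cambridge University Press.
\item Gouri\'eroux, C., Monfort, A. and Renault, E. (1993): Indirect inference.
\emph{J. Appl. Econometrics} 8, S85--S118.
\item Jain, N.~C. and Marcus, M.~B. (1975): Central limit theorems for
$C(S)$-valued random variables. \emph{J. Funct. Anal.} 19, 216--231.
\item Nickl, R. (2007): Donsker-type theorems for nonparametric maximum
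likelihood estimators. \emph{Probab. Theory Related Fields} 138, 411--449.
\item Nickl, R. and P\"otscher, B.~M. (2010): Efficient simulation-based minimum
distance estimation and indirect inference. \emph{Math. Methods Statist.} 19,
327--364.
\item Patilea, V. (2001): Convex models, MLE and misspecification. \emph{Ann.
Statist.} 29, 94--123.
\item Pfanzagl, J. (1988): Consistency of maximum likelihood estimators for
certain nonparametric families, in particular: mixtures. \emph{J. Statist.
Plann. Inference} 19, 137--158.
\item Rakhlin, A. and Sridharan, K. (2015): On equivalence of martingale tail
bounds and deterministic regret inequalities. arXiv:1510.03925.
\item S\"ohl, J. (2015): Uniform central limit theorems for the Grenander
estimator. arXiv:1411.6419.
\item Triebel, H. (1983): \emph{Theory of Function Spaces}. Birkh\"auser.
\item van de Geer, S. (1993): Hellinger-consistency of certain nonparametric
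maximum likelihood estimators. \emph{Ann. Statist.} 21, 14--44.
\item van der Vaart, A.~W. (1998): \emph{Asymptotic Statistics}. Cambridge
University Press.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996): \emph{Weak Convergence and
Empirical Processes}. Springer.
\end{list}

\end{document}
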